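# What the Adaptive Gains Learn in Fully Distributed Nash Equilibrium Seeking over Undirected Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, to leading order, the gains produced by the node-based and edge-based Nash equilibrium seeking strategies of Ye and Hu. The game is strongly monotone and globally Lipschitz and may vary in a piecewise Lipschitz way with time. The network is undirected and connected. The results hold up to an explicit error, which is of lower order when the players keep moving, or travel far from bounded initial gains and estimation errors. Up to this error, each node-based gain is the cube root of an integrated squared velocity and does not depend on the graph. The edge-based gains solve a network design problem. Up to the same error, they form a weighting whose velocity-weighted estimation lag is at most $4/3$ times that of the best weighting of equal Euclidean norm chosen in hindsight. The factor is $1$ in the limit when the squared velocities have time averages, and $4/3$ is sharp under switching graphs. If players are repeatedly replaced and the second moments of the newcomers' errors have time averages, the edge-based gains divided by $\sqrt t$ converge. For isotropic replacements, the limit maximizes a weighted product of spanning-tree counts.

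## I. Introduction

Consensus-based Nash equilibrium seeking combines gradient play with a distributed estimator of the players' actions. With a fixed estimator gain, the sufficient gain depends on the whole game and the whole graph [2]. Ye and Hu [1] removed this dependence with two integral laws of the kind used in adaptive consensus [3]. One adapts weights on the nodes and the other adapts weights on the edges. Related integral laws were given by De Persis and Grammatico [4] and, for generalized games, by Bianchi and Grammatico [5].

These works prove that the gains converge, but do not identify the limits. Moreover, one motivation of [1] is that players may join and leave. If the game keeps changing, integral gains can grow without bound, an effect known as parameter drift [6]. **This paper asks what the gains learn as they grow, and whether the two laws learn the same thing.**

The closest earlier work lies outside game theory. Zhou and Kurths [7] observed that adaptive coupling strengths in oscillator networks become correlated with node degrees. Optimal edge weights can be computed centrally [8], or by additional estimation layers designed for that purpose [9]. In models of biological transport [10]–[12], local conductance updates minimize dissipation plus cost. Those models put the potentials in equilibrium at every instant and use fixed demands or fixed demand statistics. Here the potentials are estimation errors with their own dynamics, they feed back into the game, and the demands need not be stationary.

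The contributions are as follows. All concern strongly monotone, Lipschitz games on connected undirected graphs (Assumptions 1–3).

1. Both gain vectors are shown to follow a convex gradient flow, with an error bound whose exponent is optimal. For the node-based law this gives a closed formula whose leading term does not involve the graph.
2. For the edge-based law, the flow is at every time within a factor $4/3$ of the best weighting in hindsight, whatever the size of the network. The factor is sharp under switching graphs. When the squared velocities have time averages, the rescaled gains converge to the exact optimum.
3. Under player replacements with limiting statistics, the edge-based gains are shown to have a limit on the scale $t^{1/2}$. For isotropic replacements it solves a spanning-tree design problem.

The proofs use the classical monotonicity of saddle-point dynamics [13] and Thomson's principle [14]. The comparison with the best weights in hindsight is in the spirit of AdaGrad [15].

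Section II states the problem and Section III treats fixed graphs. Section IV covers switching graphs and replacements. Section V gives an example and Section VI concludes.

## II. Motivation and Problem Statement

Let $\mathcal V=\{1,\dots,N\}$, $N\ge2$, be the player set. Player $i$ has action $x_i\in\mathbb R$, objective $f_i(t,x)$ and an estimate $y_i=[y_{i1},\dots,y_{iN}]^T$ of $x$. Write $e_{ij}=y_{ij}-x_j$ and $\mathcal P=[\nabla_1f_1,\dots,\nabla_Nf_N]^T$. The graph has adjacency entries $a_{ij}\in\{0,1\}$ with $a_{ii}=0$. Norms are Euclidean and vector inequalities are componentwise.

Both strategies of [1] use
$$\dot x_i=-\nabla_if_i(t,y_i).\tag{1}$$
The node-based law, with constants $\gamma_{ij}>0$, is
$$\dot y_{ij}=-\theta_{ij}z_{ij},\qquad \dot\theta_{ij}=\gamma_{ij}z_{ij}^2,\qquad z_{ij}=\sum_ka_{ik}(y_{ij}-y_{kj})+a_{ij}e_{ij}.\tag{2}$$
The edge-based law, with $c_{ik}=c_{ki}$, is
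$$\dot y_{ij}=-\sum_ka_{ik}c_{ik}(y_{ij}-y_{kj})-a_{ij}\bar c_{ij}e_{ij},\qquad \dot c_{ik}=a_{ik}\|y_i-y_k\|^2,\qquad \dot{\bar c}_{ij}=a_{ij}e_{ij}^2.\tag{3}$$
One display in [1] has $c_{ij}$ in place of the last $a_{ij}$; (3) is the form analyzed there.

The *gain vector* $g\in\mathbb R^K$ lists the numbers $\theta_{ij}/\sqrt{\gamma_{ij}}$ for (2). For (3) it lists $c_{ik}$, $i<k$, and $\bar c_{ij}$, $i\ne j$. Initial gains may have either sign.

The game may jump at event times $0=t_0<t_1<\cdots$, finite or infinite in number, with $t_{k+1}-t_k\ge\tau>0$.

**Assumption 1.** There are $l,m>0$ such that $\mathcal P(t,\cdot)$ is $l$-Lipschitz and $m$-strongly monotone for every $t$.

**Assumption 2.** There is $L$ such that $\|\mathcal P(t,0)\|\le L$ for all $t$, and $\|\mathcal P(t,x)-\mathcal P(s,x)\|\le L(1+\|x\|)|t-s|$ whenever $s,t$ lie in the same interval $[t_k,t_{k+1})$.

**Assumption 3.** The graph is undirected and connected.

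The static games of [1] satisfy Assumptions 1–2. Our answers are expressed through the *full-information play*
$$\dot{\bar x}=-\mathcal P(t,\bar x),\qquad \bar x(0)=x(0),$$
which does not involve the network. Let $v=\dot{\bar x}$, taken right-continuous, and let $\dot v$ be its derivative between events. Define
$$E(T)=1+\int_0^T(\|v\|^2+\|\dot v\|^2)\,dt+\sum_{t_k\le T}\|v(t_k)\|^2,\qquad \Delta(T)=E(T)^{1/4}+\|e(0)\|+\|g(0)\|.$$

**Remark 1.** The leading term of $g(T)$ will have size $(\int_0^T\|v\|^2)^{1/3}$, and the error will be $O(\Delta(T))$. The error is of lower order in two natural regimes.

- *Persistent motion.* Assumptions 1–2 make $\bar x$, $v$ and $\dot v$ bounded, so $\Delta(T)=O(T^{1/4})$. If $\int_0^T\|v\|^2$ grows linearly, the leading term has order $T^{1/3}$.
- *A distant equilibrium.* For a static game with equilibrium $x^*$, let $R=\|x(0)-x^*\|$. Trajectories contract at rate $m$ and $\|\dot v\|\le l\|v\|$, so $mRe^{-lt}\le\|v(t)\|\le lRe^{-mt}$. For large $R$ and bounded $e(0)$, $g(0)$, the leading term at $T=\infty$ has order $R^{2/3}$, whereas $\Delta(\infty)=O(R^{1/2})$.

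To compare edge weightings $w=(c,\bar c)\ge0$, define the symmetric $N\times N$ matrix $M_j(w)$ by
$$h^TM_j(w)h=\sum_{i<k}a_{ik}c_{ik}(h_i-h_k)^2+\sum_ia_{ij}\bar c_{ij}h_i^2.$$
Suppose the gains are frozen at $w>0$ and $x_j$ moves at constant speed. The steady state of (3) is then $y_{ij}(t)=x_j(t-h_i)$ with $h=M_j(w)^{-1}\mathbf 1$. The total lag with which the network follows player $j$ is therefore
$$D_j(w)=\mathbf 1^TM_j(w)^{-1}\mathbf 1=\sup_h\{2\,\mathbf 1^Th-h^TM_j(w)h\}.\tag{4}$$
The supremum defines $D_j$ for all $w\ge0$. It is infinite exactly when $M_j(w)$ is singular, since the kernel then contains a nonzero $0$–$1$ vector. Throughout, terms with a zero coefficient are omitted from sums.

**Definition 1.** The *lag cost* of $w\ge0$ on $[0,T]$ is
$$\mathcal J_T(w)=\int_0^T\sum_jv_j(t)^2D_j(w)\,dt.$$
The weighting $w$ is *$\rho$-optimal on $[0,T]$* if $\mathcal J_T(w)\le\rho\,\mathcal J_T(w')$ for all $w'\ge0$ with $\|w'\|\le\|w\|$.

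The competitor $w'$ may be chosen with knowledge of the whole network and of the whole history of the game.

## III. Main Results

The letter $C$ denotes positive constants that depend only on $N$, $l$, $m$ and, for (2), the $\gamma_{ij}$.

### A. Comparison with a gradient flow

Both laws have the form
$$H\dot z=-B(g)z-\mathbf 1\otimes\dot x,\qquad \dot g=q(z),\tag{5}$$
where $e=Hz$, $B(w)=\sum_\alpha w_\alpha B_\alpha$ and $q_\alpha(z)=z^TB_\alpha z$.

- For (3), $H=I$ and, after reordering coordinates, $B(w)=\operatorname{diag}\{M_j(w)\}$. Denote its value at $w=\mathbf 1$ by $M$. Assumption 3 gives $M\succ0$.
- For (2), $H=M^{-1}$ and $q_{ij}(z)=\sqrt{\gamma_{ij}}\,z_{ij}^2$.

In both cases the $B_\alpha$ are symmetric and positive semidefinite, and $B(\mathbf 1)\succeq\lambda I$ with $\lambda\ge1/C$. For later use, the proofs allow the graph in (3) to change at the event times.

Put $b=\mathbf 1\otimes v$ and
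$$J_t(w)=\sup_h\{2h^Tb(t)-h^TB(w)h\},\qquad w\ge0.\tag{6}$$
This function is convex, lower semicontinuous, nonincreasing and homogeneous of degree $-1$. For $w>0$ it equals $b^TB(w)^{-1}b$. For (3) it is the integrand in Definition 1. Its gradient flow is
$$\dot w=-\nabla J_t(w)=q\big(B(w)^{-1}b\big).\tag{7}$$

Let $\omega^\varepsilon$ solve (7) from $\varepsilon\mathbf 1$, $\varepsilon>0$. It is nondecreasing with bounded speed, so it exists for all time. By convexity, the distance between two solutions of (7) does not increase. Hence $\omega=\lim_{\varepsilon\downarrow0}\omega^\varepsilon$ exists, and
$$\|\omega^\varepsilon(t)-\omega(t)\|\le\varepsilon\sqrt K\quad\text{for all }t.\tag{8}$$

**Lemma 1.** Under Assumptions 1–3 there is $\delta_0\ge1$, depending on the same data as $C$, with the following property. Let $\delta\ge\delta_0$, and let $u,w$ be absolutely continuous with $g(0)+w(t)\ge\delta\mathbf 1$. Set
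$$d=H\dot u+B(w)u+b,\qquad V=(z-u)^TH(z-u)+\tfrac12\|g-w\|^2.$$
Then
$$V(t)\le V(0)+C\int_0^t\Big(\frac{\|d\|^2}{\delta}+\|u\|^2\Big)+\int_0^t(g-w)^T\big(q(u)-\dot w\big).\tag{9}$$

*Proof:* Let $\tilde x=x-\bar x$ and $\xi=z-u$. The right side of (1) differs from $-\mathcal P(t,x)$ by a vector of norm at most $l\|e\|$. Thus
$$\frac{d}{dt}\|\tilde x\|^2\le-m\|\tilde x\|^2+\frac{l^2}{m}\|e\|^2,\qquad \|\dot{\tilde x}\|\le l(\|\tilde x\|+\|e\|).$$
Since $\tilde x(0)=0$,
$$\int_0^t(\|\tilde x\|^2+\|\dot{\tilde x}\|^2)\le C\int_0^t\|z\|^2\le 2C\int_0^t(\|\xi\|^2+\|u\|^2).\tag{10}$$
Next, note the identities
$$2\big(B(g)z-B(w)u\big)=B(g+w)\xi+B(g-w)(z+u),$$
$$\xi^TB(g-w)(z+u)=(g-w)^T\big(q(z)-q(u)\big).$$
Together with (5) they give
$$\dot V=-\xi^TB(g+w)\xi-2\xi^T(d+\mathbf 1\otimes\dot{\tilde x})+(g-w)^T\big(q(u)-\dot w\big).$$
As $g$ is nondecreasing, $B(g+w)\succeq\lambda\delta I$. The first two terms therefore sum to at most
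$$-\frac{\lambda\delta}{2}\|\xi\|^2+\frac{4}{\lambda\delta}\big(\|d\|^2+N\|\dot{\tilde x}\|^2\big).$$
Integrate and apply (10). For large $\delta_0$, the negative term absorbs the resulting multiple of $\int\|\xi\|^2$. ∎

Taking $u=0$ and a large constant $w$ in (9)–(10) shows that the closed-loop solution exists for all time.

**Lemma 2.** Under Assumptions 1–3, $\|g(T)-\omega(T)\|\le C\Delta(T)$ for every $T\ge0$.

*Proof:* Write $E=E(T)$ and choose $\delta=\delta_0+\Delta(T)$, so that $E\le\delta^4$. Let $w=\omega^{2\delta}$ and $\bar u=-B(w)^{-1}b$. Then $g(0)+w\ge\delta\mathbf 1$, $\dot w=q(\bar u)$ and $\|\bar u\|\le C\|v\|/\delta$.

Let $I_k=[t_k,t_{k+1})\cap[0,T]$ and $\nu_k=\sup_{I_k}\|v\|$. Since $\nu_k^2\le\|v(t_k)\|^2+2\int_{I_k}\|v\|\|\dot v\|$, we have $\sum_k\nu_k^2\le E$. On $I_k$,
$$\frac{d}{dt}J_t(w(t))=-\|\dot w\|^2-2\bar u^T\dot b,\qquad 0\le J_t(w(t))\le C\nu_k^2/\delta.$$
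Integrating and summing over $k$ gives $\int_0^T\|\dot w\|^2\le CE/\delta$. Between events, $\dot{\bar u}=-B(w)^{-1}(\dot b+B(\dot w)\bar u)$. Using $\|v\|^2\le E$, we obtain
$$\int_0^T\|\dot{\bar u}\|^2\le C\Big(\frac{E}{\delta^2}+\frac{E}{\delta^4}\cdot\frac E\delta\Big)\le C\delta^3.$$

To remove the jumps of $\bar u$, put $u=\chi\bar u$ with
$$\chi(t)=\min\{1,\ \delta\operatorname{dist}(t,\{t_k:t_k\le T\})\}.$$
Then $u$ is absolutely continuous and $u(0)=0$. The set $\{\chi<1\}$ meets each $I_k$ in measure at most $2/\delta$, so $\int_{\chi<1}\|v\|^2\le2\delta^3$. Moreover, $|\dot\chi|\le\delta$ and
$$d=H(\chi\dot{\bar u}+\dot\chi\bar u)+(1-\chi)b,\qquad q(u)-\dot w=(\chi^2-1)q(\bar u).$$
It follows that
$$\int_0^T\|d\|^2\le C\delta^3,\qquad \int_0^T\|u\|^2\le C\delta^2,\qquad \int_0^T\|q(u)-\dot w\|\le C\delta.$$
Also $V(0)\le C\delta^2$. With $X=\sup_{[0,T]}\|g-w\|$, inequality (9) yields $X^2\le C\delta^2+C\delta X$. Hence $X\le C\delta$, and (8) completes the proof. ∎

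### B. The gains of the node-based design

**Theorem 1.** Suppose that Assumptions 1–3 hold and the players use (1)–(2). Then, for all $i,j\in\mathcal V$:

1. For every $T\ge0$,
$$\Big|\theta_{ij}(T)-\Big(3\gamma_{ij}\int_0^Tv_j^2\,dt\Big)^{1/3}\Big|\le C\Delta(T).$$
2. For a static game,
$$\Big|\theta_{ij}(\infty)-\Big(3\gamma_{ij}\int_0^\infty v_j^2\,dt\Big)^{1/3}\Big|\le C\big(1+\sqrt R+\|e(0)\|+\|g(0)\|\big).$$

*Proof:* Here $B(w)$ is diagonal, and (7) reads $\dot w_{ij}=v_j^2/(\sqrt{\gamma_{ij}}\,w_{ij}^2)$. Thus $(\sqrt{\gamma_{ij}}\,\omega_{ij}(T))^3=3\gamma_{ij}\int_0^Tv_j^2$, and Lemma 2 gives the first claim. For a static game, take $t_0$ as the only event. Remark 1 gives $E(\infty)\le C(1+R^2)$. The gains are then bounded and nondecreasing, and we let $T\to\infty$. ∎

**Remark 2.** To leading order, $\theta_{ij}$ records only how much player $j$ has moved. With equal adaptation rates, a neighbor of $j$ and a player at the far end of the network acquire the same gain.

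**Remark 3.** The exponent $1/4$ in $\Delta$ cannot be lowered in this uniform bound. Take a static game with large $R$, $e(0)=0$ and $g(0)=0$. Since $g\ge0$, (5) gives $\frac{d}{dt}z^THz\le C\|z\|\|\dot x\|$. By Gronwall's inequality, $\|\dot x\|\le CR$ and $\|z\|\le CRt$ on $[0,1]$. At $T=sR^{-1/2}$ we therefore have $\|g(T)\|\le Cs^3\sqrt R$, whereas $\|\omega(T)\|\ge s^{1/3}\sqrt R/C$. For small fixed $s$ the difference has order $\sqrt R$, while $E(T)\le CR^2$.

### C. The gains of the edge-based design

For (3), the flow (7) couples all the gains. The next result requires no stationarity of the game.

**Theorem 2.** Suppose that Assumptions 1–3 hold and the players use (1) and (3). Then, for every $T\ge0$, and also for $T=\infty$ if the game is static:

1. $\|g(T)-\omega(T)\|\le C\Delta(T)$.
2. The weighting $\omega(T)$ is $\frac43$-optimal on $[0,T]$.
3. $C^{-1}\int_0^T\|v\|^2\le\|\omega(T)\|^3\le C\int_0^T\|v\|^2$.

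*Proof:* The first claim is Lemma 2. Let $u=B(\omega^\varepsilon)^{-1}b$, so that $\dot\omega^\varepsilon=q(u)$, and let $a=\omega^\varepsilon(T)$. Since $B_\alpha\succeq0$, every $h$ satisfies
$$2h^Tb=2\sum_\alpha\omega^\varepsilon_\alpha h^TB_\alpha u\le h^TB(a)h+\sum_\alpha\frac{(\omega^\varepsilon_\alpha)^2}{a_\alpha}\,q_\alpha(u).$$
Hence $J_t(a)\le\sum_\alpha(\omega^\varepsilon_\alpha)^2\dot\omega^\varepsilon_\alpha/a_\alpha$, and integration gives $\mathcal J_T(a)\le\|a\|^2/3$. Let $\varepsilon\downarrow0$. By lower semicontinuity and Fatou's lemma,
$$\mathcal J_T(\omega(T))\le\tfrac13\|\omega(T)\|^2.\tag{11}$$

For any $w\ge0$, the choice $h=u/2$ in (6) gives $J_t(w)\ge(\omega^\varepsilon-w/4)^T\dot\omega^\varepsilon$. Integrating and letting $\varepsilon\downarrow0$,
$$\mathcal J_T(w)\ge\tfrac12\|\omega(T)\|^2-\tfrac14w^T\omega(T).\tag{12}$$
If $\|w\|\le\|\omega(T)\|$, the right side is at least $\|\omega(T)\|^2/4$. With (11), this proves the second claim.

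The upper bound in the third claim follows from (12) with $w=\|\omega(T)\|\mathbf 1/\sqrt K$. The lower bound follows from
$$\frac{d}{dt}\|\omega^\varepsilon\|^3=3\|\omega^\varepsilon\|\,b^TB(\omega^\varepsilon)^{-1}b\ge\|v\|^2/C.$$
For a static game, $g$ and $\omega$ are bounded and nondecreasing. Since $\mathcal J_T(\omega(\infty))\le\mathcal J_T(\omega(T))$, all the inequalities pass to $T=\infty$. ∎

**Remark 4.** For either law, $\lambda\int_0^T\|z\|^2\le\mathbf 1^T(g(T)-g(0))$. Theorems 1–2 and (10) therefore give $\int_0^T(\|e\|^2+\|x-\bar x\|^2)=O(T^{1/3})$. In a time-varying game, both strategies thus reproduce the full-information play with vanishing mean-square error.

When the motion has time averages, the factor $4/3$ disappears. We need an averaging lemma.

**Lemma 3.** Let $\beta,s_0>0$, $a\ge0$ and $\phi(t)=(t+s_0)^\beta a$. Let $\psi,r:[0,\infty)\to\mathbb R^K$ be locally absolutely continuous, with $\psi$ nondecreasing, $r(0)=0$ and $t^{-\beta}r(t)\to r_\infty$. If
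$$\tfrac12\|\psi(t)-\phi(t)\|^2\le\int_0^t(\psi-\phi)^T\dot r+o(t^{2\beta}),$$
then, with $C$ depending only on $K$,
$$\limsup_{t\to\infty}\|t^{-\beta}\psi(t)-a\|\le C\Big(\|r_\infty\|+\sqrt{\|a\|\,\|r_\infty\|}\Big).$$

*Proof:* Integration by parts bounds the integral by
$$\sup_{[0,t]}\|r\|\cdot\Big(\|\psi(t)-\phi(t)\|+\int_0^t\|\dot\psi\|+\int_0^t\|\dot\phi\|\Big).$$
Monotonicity gives $\int_0^t\|\dot\psi\|\le\sqrt K\|\psi(t)-\psi(0)\|$, and likewise for $\phi$. Thus $X=t^{-\beta}\|\psi(t)-\phi(t)\|$ satisfies
$$X^2\le C(\|r_\infty\|+o(1))(X+\|a\|+o(1))+o(1).$$
Solving this quadratic inequality gives the claim. ∎

**Theorem 3.** In the setting of Theorem 2, suppose that the limits $\pi_j=\lim_{T\to\infty}\frac1T\int_0^Tv_j^2$ exist, and put $J=\sum_j\pi_jD_j$. Then:

1. $t^{-1/3}g(t)\to g^\star$, the unique minimizer of $J(w)+\|w\|^2/6$ over $w\ge0$.
2. $g^\star$ is the unique minimizer of $J$ over $\{w\ge0:\|w\|\le\|g^\star\|\}$.

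*Proof:* The objective is lower semicontinuous, strongly convex and finite at $\mathbf 1$, so $g^\star$ exists and is unique. The second claim follows from this uniqueness.

Since $J(g^\star)<\infty$, each $M_j(g^\star)$ with $\pi_j>0$ is invertible, and $J$ is smooth near $g^\star$. Optimality gives $\partial_\alpha J(g^\star)+g^\star_\alpha/3\ge0$, with equality if $g^\star_\alpha>0$. Because $\partial_\alpha J\le0$, equality also holds if $g^\star_\alpha=0$. Thus
$$g^\star=-3\nabla J(g^\star).\tag{13}$$

Fix $a>0$. Let $\phi=(1+t)^{1/3}a$ and $\psi=\omega^1$, and define $r$ by $r(0)=0$ and
$$\dot r=-\nabla J_t(\phi)-\dot\phi=(1+t)^{-2/3}\big(-\nabla J_t(a)-a/3\big).$$
Convexity gives $\frac{d}{dt}\frac12\|\psi-\phi\|^2\le(\psi-\phi)^T\dot r$. The time average of $\nabla J_t(a)$ is $\nabla J(a)$, so integration by parts yields $t^{-1/3}r(t)\to-3\nabla J(a)-a$.

Apply Lemma 3 with $a=g^\star+\varepsilon\mathbf 1$ and let $\varepsilon\downarrow0$. By (13), $t^{-1/3}\omega^1(t)\to g^\star$. Finally, $\|g-\omega^1\|=O(t^{1/4})$ by Lemma 2 and (8). ∎

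**Remark 5.** The limit does not depend on the initial conditions, since any two full-information trajectories approach each other exponentially. For constant $v$, the flow (7) in the variables $t^{-1/3}w$ and $\log t$ is a conductance dynamics of the kind studied in [10]–[12]. The variational meaning of its rest point (13) is familiar from those works.

## IV. Extensions to Switching Communication and Player Replacement

### A. Switching communication

Let the graph in (3) be $\mathcal G^{\sigma(t)}$, where $\sigma$ is constant on each $[t_k,t_{k+1})$.

**Assumption 4.** Every graph $\mathcal G^p$ is undirected and connected.

Write $M_j^p$ and $D_j^p$ for the quantities associated with $\mathcal G^p$, and use $D_j^{\sigma(t)}$ in Definition 1.

**Theorem 4.** Suppose that Assumptions 1, 2 and 4 hold and the players use (1) and (3). Then:

1. The conclusions of Theorem 2 hold.
2. If the limits $\pi_j^p=\lim_{T\to\infty}\frac1T\int_0^Tv_j^2\,1_{\{\sigma=p\}}\,dt$ exist, the conclusions of Theorem 3 hold with $J=\sum_{p,j}\pi_j^pD_j^p$.
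3. The factor $4/3$ is sharp. For every $\rho<4/3$ there are a number of players, a game and $\kappa>0$ with the following property. For arbitrarily large $T$ there is a switching signal such that, from zero initial conditions, no $w\ge0$ with $\|w-g(T)\|\le\kappa T^{1/3}$ is $\rho$-optimal on $[0,T]$.

*Proof:* For (3), $H=I$ is common to all graphs, and the proof of Lemma 2 differentiates $J_t$ and $\bar u$ only between events. There are finitely many graphs on $\mathcal V$, so the constants are uniform. The proofs of Theorems 2–3 therefore give the first two claims. It remains to prove sharpness.

*The construction.* Fix $n\ge2$ and let $N-1$ be a large multiple of $n!$. Take
$$f_i=\tfrac12x_i^2\quad(i<N),\qquad f_N=\tfrac12(x_N-\cos t-\sin t)^2.\tag{14}$$
Then $v_N=\cos t$ and all other $v_j$ vanish.

For $1\le k\le n$, let $\mathcal G^k$ contain the complete graph on $\{1,\dots,k,N\}$. Call $1,\dots,k$ its *hubs*. Attach the remaining players as leaves, $(N-1)/k-1$ to each hub. Put
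$$W_k=k^{-1/2}\ \ (k\le n),\qquad W_{n+1}=0,\qquad \mu_k=\tfrac13k^2(W_k^3-W_{k+1}^3),\qquad \ell_k=\sum_{i\le k}\tfrac1i.$$
Let $\Lambda$ be large. Use $\mathcal G^n,\dots,\mathcal G^1$ in this order, keeping $\mathcal G^k$ until $\int v_N^2$ has increased by $\Lambda^3\mu_k$. Let $T$ be the final time. Then $\mathcal J_T=\Lambda^3\mathcal J_*$, where $\mathcal J_*=\sum_k\mu_kD_N^k$.

Regard $c_{ii'}$ as a conductance between two players and $\bar c_{iN}$ as a conductance from player $i$ to ground. Then $D_N^k$ is the power dissipated when a unit current enters at every player. If $I_\alpha$ is the current in conductance $\alpha$, the flow (7) reads $\frac{d}{dt}w_\alpha^3=3v_N^2I_\alpha^2$.

*The learned weighting.* All hubs of $\mathcal G^k$ were hubs at every earlier stage. By symmetry and uniqueness, along $\omega^\varepsilon$ they have equal gains $\bar c_{iN}$ and equal gains $c_{iN}$. The current is therefore $N/k$ from each hub to ground, $1/k$ from $N$ to each hub, $1$ in each leaf edge and $0$ between hubs.

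Hence $\omega(T)=\Lambda\omega_*$, where $\omega_*$ does not depend on $\Lambda$ and has entries $\bar c_{iN}=N^{2/3}W_i$ for $i\le n$. It has at most $nN$ other nonzero entries, each at most $(3\sum_k\mu_k)^{1/3}$. Below, $o(1)$ refers to $N\to\infty$ with $n$ fixed, and $O(1)$ denotes an absolute bound.

To bound $D_N^k(\omega_*)$ from below, use (4) with $h=N^{1/3}/(kW_i)$ on hub $i$ and its leaves, and $h_N=0$. This gives
$$D_N^k(\omega_*)\ge N^{4/3}\Big(\sum_{i\le k}\frac1{k^2W_i}-o(1)\Big).$$
Since $\sum_{k\ge i}\mu_k/k^2=W_i^3/3$, we obtain
$$\|\omega_*\|^2=N^{4/3}(\ell_n+o(1)),\qquad \mathcal J_*(\omega_*)\ge N^{4/3}(\ell_n/3-o(1)).\tag{15}$$

*A better weighting.* The flow has neglected the edges between hubs. Define $w'$ by $\bar c_{iN}=N^{2/3}W_i$ for $i\le n$ and $c_{ii'}=N^{2/3}(i')^{-5/4}$ for $i<i'\le n$. Give weight $1$ to the other edges that occur in some $\mathcal G^k$, and set all remaining entries to $0$.

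By Thomson's principle [14], $D_N^k(w')$ is at most $\sum_\alpha I_\alpha^2/w'_\alpha$ for any flow that carries the unit injections to ground. Put $S_k=\sum_{i\le k}W_i\ge\sqrt k$ and $p_i=W_i/S_k$. Keep the previous currents from the leaves and from $N$. Send $N(p_{i'}-p_i)/k$ from hub $i$ to hub $i'$, and $Np_i$ from hub $i$ to ground. Each hub then sends out the total $N/k$ that it collects. Since
$$\sum_{i<i'\le k}(p_i-p_{i'})^2\le k\sum_{i\le k}p_i^2\le\ell_k,$$
we find
$$D_N^k(w')\le N^{4/3}\big(1/S_k+k^{-3/4}\ell_k+o(1)\big).$$
Now $S_k=2\sqrt k+O(1)$, $\mu_k\le\frac12k^{-1/2}$ for $k<n$, and $\mu_n=\sqrt n/3$. Consequently,
$$\|w'\|^2\le N^{4/3}\big(\ell_n+O(1)+o(1)\big),\qquad \mathcal J_*(w')\le N^{4/3}\big(\ell_n/4+O(1)+o(1)\big).\tag{16}$$

*The comparison.* By (15)–(16), we can choose $n$ and then $N$ so that
$$\|\omega_*\|\,\mathcal J_*(\omega_*)>\rho\,\|w'\|\,\mathcal J_*(w').$$
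By lower semicontinuity, this inequality persists for all nonnegative $w$ near $\omega_*$. By homogeneity, no positive multiple of such a $w$ is $\rho$-optimal. As $\Lambda\to\infty$, $T$ has order $\Lambda^3$ and $\Delta(T)=O(\Lambda^{3/4})$. Thus $g(T)/\Lambda\to\omega_*$, and the third claim follows. ∎

### B. Player replacement

We model plugging out and in by instantaneous replacements, as in [16]. At each $t_k$, $k\ge1$, the players in a possibly empty set $\mathcal R_k$ are replaced. A newcomer inherits the action and the edge gains of its predecessor, and may have a different objective. It starts from a prescribed estimate $y_i(t_k)=\eta_{ki}$.

Let $\zeta_k\in\mathbb R^{N^2}$ have $i$th block $\eta_{ki}-\bar x(t_k)$ for $i\in\mathcal R_k$, and zero otherwise. Let $\zeta_{kj}\in\mathbb R^N$ collect its entries $(i,j)$, $i\in\mathcal V$.

**Assumption 5.** The $\eta_{ki}$ are bounded, and the following limits exist:
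$$\Sigma_j^p=\lim_{T\to\infty}\frac1T\sum_{0<t_k\le T,\ \sigma(t_k)=p}\zeta_{kj}\zeta_{kj}^T.$$

**Theorem 5.** Suppose that Assumptions 1, 2, 4 and 5 hold and the players use (1) and (3). Then:

1. $t^{-1/2}g(t)$ converges to a vector $g^\circ$ determined by the graphs and the $\Sigma_j^p$, and $\|g^\circ\|^2=\sum_{p,j}\operatorname{tr}\Sigma_j^p$.
2. In the isotropic case $\Sigma_j^p=s_j^pI$, put $\Psi(w)=\sum_{p,j}s_j^p\log\det M_j^p(w)$. Then $g^\circ$ is the unique maximizer of $\Psi(w)-\|w\|^2/2$ over $w\ge0$. In particular, it maximizes $\Psi$ among weightings of the same norm.

*Proof:* Fix $a>0$ and put $\phi(t)=(t+s_0)^{1/2}a$ with $s_0$ large. The $O$ and $o$ terms below may depend on $a$ and on all the data. Let $u(0)=0$ and $\dot u=-B(\phi)u-b$ between events. At $t_k$, reset the blocks $i\in\mathcal R_k$ of $u$ to those of $\zeta_k$.

At such a reset, the corresponding blocks of $z-u$ become $-\tilde x(t_k)$. Thus the function $V$ of Lemma 1, with $w=\phi$, increases by at most
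$$N\|\tilde x(t_k)\|^2\le N(1+\tau^{-1})\int_{t_k-\tau}^{t_k}(\|\tilde x\|^2+\|\dot{\tilde x}\|^2).$$
These intervals do not overlap. By (10), the sum of the jumps is absorbed as in the proof of Lemma 1, with $C$ and $\delta_0$ now also depending on $\tau$. So (9) holds with $d=0$, and the solution exists for all time.

We next evaluate $\int q(u)$. Let $\Gamma(t)=\int_0^t(s+s_0)^{1/2}ds$. By concavity, $\Gamma(t)-\Gamma(s)\ge\frac12(t-s)(t+s_0)^{1/2}$ for $s\le t$. Variation of constants therefore gives, on $[t_k,t_{k+1})$,
$$u(t)=\exp\big(-(\Gamma(t)-\Gamma(t_k))B(a)\big)u(t_k)+O\big((t+s_0)^{-1/2}\big).\tag{17}$$
We have $\|u(t_k)-\zeta_k\|\le\|u(t_k^-)\|$, the $\zeta_k$ are bounded, and $\Gamma(t_{k+1})-\Gamma(t_k)\to\infty$. Hence (17) gives $\|u(t_{k+1}^-)\|\le o(1)(1+\|u(t_k^-)\|)$, and so $u(t_k)=\zeta_k+o(1)$.

Let $u^0$ be the first term of (17) with $\zeta_k$ in place of $u(t_k)$, where $\zeta_0=0$. Since $\sum_{0<t_k\le T}t_k^{-1/2}=O(\sqrt T)$,
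$$\int_0^T\|u^0\|^2=O(\sqrt T),\qquad \int_0^T\|u-u^0\|^2=o(\sqrt T).$$
By the Cauchy–Schwarz inequality, $\int_0^T\big(q(u)-q(u^0)\big)=o(\sqrt T)$.

On $[t_k,t_k+\tau]$, the ratio $\dot\Gamma/\sqrt{t_k}$ tends to $1$ uniformly, and after $t_k+\tau$ only an exponentially small tail of $u^0$ remains. The substitution $s=\Gamma(t)-\Gamma(t_k)$ thus yields
$$\int_{t_k}^{t_{k+1}}q(u^0)\,dt=t_k^{-1/2}\Big(\int_0^\infty q\big(e^{-sB(a)}\zeta_k\big)ds+o(1)\Big),$$
with $B$ and $q$ taken on $\mathcal G^{\sigma(t_k)}$. Assumption 5 and summation by parts give $\int_0^Tq(u)=2\sqrt T\,\Phi(a)+o(\sqrt T)$, where
$$\Phi_\alpha(a)=\sum_{p,j}\int_0^\infty\operatorname{tr}\Big(\partial_\alpha M_j^p\;e^{-sM_j^p(a)}\,\Sigma_j^p\,e^{-sM_j^p(a)}\Big)ds.$$
If there are only finitely many events, this follows directly from (17), with $\Phi=0$.

By (9), Lemma 3 applies with $\beta=\frac12$, $\psi=g$ and $\dot r=q(u)-\dot\phi$. For every $a>0$ it gives
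$$\limsup_{t\to\infty}\|t^{-1/2}g(t)-a\|\le C\Big(\|2\Phi(a)-a\|+\sqrt{\|a\|\,\|2\Phi(a)-a\|}\Big),\tag{18}$$
with $C$ depending only on $K$.

Put $Q=\sum_{p,j}\operatorname{tr}\Sigma_j^p$. On $a>0$, the map $\Phi$ is continuous and nonnegative, and $2a^T\Phi(a)=Q$. Hence $a\mapsto2\Phi(a)+\varepsilon\mathbf 1$ maps $[\varepsilon,\varepsilon+Q/\varepsilon]^K$ into itself. By Brouwer's theorem it has a fixed point $a^\varepsilon$. Since $\|a^\varepsilon\|^2=Q+\varepsilon\mathbf 1^Ta^\varepsilon$, we have $\|a^\varepsilon\|^2\to Q$ as $\varepsilon\downarrow0$.

At $a=a^\varepsilon$, the right side of (18) is $O(\sqrt\varepsilon)$. Therefore $t^{-1/2}g(t)$ is Cauchy and its limit is $\lim_{\varepsilon\downarrow0}a^\varepsilon$. This proves the first claim.

In the isotropic case,
$$2\Phi_\alpha(a)=\sum_{p,j}s_j^p\operatorname{tr}\big(M_j^p(a)^{-1}\partial_\alpha M_j^p\big)=\partial_\alpha\Psi(a).$$
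The function $\Psi$ is concave, nondecreasing and upper semicontinuous. The argument leading to (13) shows that $\Psi-\|\cdot\|^2/2$ has a unique maximizer $\hat g\ge0$, that $\Psi$ is smooth near it, and that $\hat g=\nabla\Psi(\hat g)$. Taking $a=\hat g+\varepsilon\mathbf 1$ in (18) and letting $\varepsilon\downarrow0$ gives $g^\circ=\hat g$. ∎

**Remark 6.** By the matrix-tree theorem [14], $\det M_j^p(w)$ is the weighted number of spanning trees of $\mathcal G^p$ with a ground vertex attached through the gains $\bar c_{ij}$. Isotropy holds, for example, when the game and graph are fixed, players are replaced one at a time at a common rate $\nu$ each, and newcomers start from zero estimates. In that case $\Sigma_j=\nu(x_j^*)^2I$.

## V. A Numerical Example

The values in this section are computed from the theorems, not from simulation. Consider five players on the path $1-2-3-4-5$, with objectives (14) and $x(0)=0$. Then $\bar x_5=\sin t$, $\pi_5=1/2$ and the other $\pi_j$ vanish.

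Under the node-based law with $\gamma_{ij}=1$, Theorem 1 gives $\theta_{i5}(t)=(3t/2)^{1/3}+O(t^{1/4})$ for every $i$. The remaining gains are $O(t^{1/4})$.

Under the edge-based law, the grounded network for $j=5$ is a tree, so its currents $I_\alpha$ do not depend on the gains. Theorem 3 gives $g^\star_\alpha=(3I_\alpha^2/2)^{1/3}$.

Now also replace the players cyclically at times $t_k=k$, with zero initial estimates. Then $\Sigma_5=I/10$ and the other $\Sigma_j$ vanish. Since $\det M_5$ is the product of the five gains in the table, Theorem 5 gives each of them the limit $10^{-1/2}$.

| Gain | $c_{12}$ | $c_{23}$ | $c_{34}$ | $c_{45}$ | $\bar c_{45}$ |
|---|---|---|---|---|---|
| Current $I_\alpha$ | 1 | 2 | 3 | 1 | 5 |
| $\lim g_\alpha/t^{1/3}$, without replacements | 1.145 | 1.817 | 2.381 | 1.145 | 3.347 |
| $\lim g_\alpha/t^{1/2}$, with replacements | 0.316 | 0.316 | 0.316 | 0.316 | 0.316 |

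Without replacements, each gain encodes how many players rely on its edge. In particular, $(\bar c_{45}/c_{45})^{3/2}\to5$, so player 4 can read the size of the network from two of its own gains.

## VI. Conclusions

For strongly monotone, Lipschitz games on connected undirected graphs, the two adaptive laws of Ye and Hu learn different things. To leading order, the node-based gains measure the players' motion and ignore the graph. The edge-based gains follow a weighting that is within $4/3$ of the best one in hindsight, and is optimal in the limit when the motion has time averages. Under persistent isotropic replacements, they grow like $\sqrt t$ and optimize spanning-tree counts instead. The factor $4/3$ is sharp under switching graphs. Whether it is also sharp on fixed graphs is left open.
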